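# The Cost of Reconstruction below the Graph Alignment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph alignment is the usual first step in merging noisy, unlabeled copies of a network. In the correlated Erdős–Rényi model with constant mean degree $\lambda$ and correlation $s$, Ganassali, Lelarge and Massoulié proved that this step is impossible when $\lambda s\le1$. We determine how far this impossibility extends to the network itself. For large $\lambda$, the number of copies needed to reconstruct it, up to isomorphism and a small edit distance, jumps at their threshold. If $\lambda s>1$, any number of copies much larger than $\log n$ suffices. If $\lambda s$ is bounded below $1$, then $n^{(1+o_\lambda(1))\theta}$ copies are necessary and sufficient, where $\theta=\log s^2/\log\alpha$ and $\alpha\approx0.338$ is Otter's constant. The lower bound rests on negative moments of the likelihood ratio. The upper bound shows that the graph is essentially determined by its counts of subgraphs with about $\log n/\log(1/\alpha)$ edges.

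## 1 Introduction

Graph alignment asks for the hidden correspondence between the vertices of two noisy copies of one network. A common reason to want this correspondence is to merge the copies: once many of them are aligned, a vote on each pair of vertices removes the noise.

Ganassali, Lelarge and Massoulié [GLM21] showed that in sparse random graphs the correspondence is lost when the intersection of the two graphs has no giant component. Their proof exchanges isomorphic tree components of the intersection. These exchanges hide the labels, but they preserve the number of trees of each shape, and those numbers depend on the network. This paper determines how much they reveal.

**Correlated Erdős–Rényi copies.** Fix $\lambda>0$ and $s\in(0,1]$, and put $p=\lambda/n$. Draw a hidden graph $G\sim G(n,p)$. Given $G$, form $G'_1,\dots,G'_m$ independently:

- keep each edge of $G$ with probability $s$;
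- add each non-edge of $G$ with probability $p(1-s)/(1-p)$.

We observe only the *copies* $H_i=(G_i')^{\pi_i}$, where the relabelings $\pi_i$ are independent and uniform. Each pair $(G,H_i)$ follows exactly the model of [GLM21].

**Reconstruction in the sparse regime.** We want to recover $G$ up to isomorphism. Define
$$\operatorname{dist}(F,F')=\min_\pi e(F\,\triangle\,F'^{\pi}),\qquad R_n(m)=\frac1n\inf_{\hat G}\mathbb E\operatorname{dist}(G,\hat G),$$
where $\hat G$ ranges over estimators based on $H_1,\dots,H_m$. The empty graph has risk $\lambda/2+o(1)$. Two independent sparse random graphs can be overlaid on nearly a spanning forest [MEO27], so guessing about $n$ edges requires no data. For large $\lambda$, a risk of $\lambda/2-1$ therefore means that the copies are essentially useless.

**Known results at constant mean degree and correlation.** A positive fraction of $\pi_1$ can be recovered from $(G,H_1)$ if $\lambda s>1$ [DD23], and cannot if $\lambda s\le1$ [GLM21]. More copies do not change this, since given $G$ they are independent of $(H_1,\pi_1)$. Bounds on the recoverable fraction appear in [Du25, Va26], and converse bounds for aligning several graphs in [VM25, AH26]. Feng [Fe25], sharpening [WXY23], proved that when $\lambda s<1$ and $s^2<\alpha$ a single copy cannot be reliably distinguished from an independent graph. Here $\alpha=0.3383\ldots$ is Otter's constant. To our knowledge, the number of copies needed to learn $G$ has not been determined anywhere in the region $\lambda s<1$.

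**Main result.** Put
$$\theta=\theta(s)=\frac{\log(1/s^2)}{\log(1/\alpha)}.$$

**Theorem 1.** *For every $\varepsilon>0$ and $\mu<1$ there is $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$.*

1. *If $\lambda s\le\mu$ and $m\le n^{\theta-\varepsilon}$, then $\liminf R_n(m)\ge\lambda/2-1$.*
2. *If $\lambda s\le\mu$ and $m\ge n^{(1+\varepsilon)\theta}$, then $\limsup R_n(m)\le\varepsilon$.*
3. *If $\lambda s>1$ and $m/\log n\to\infty$, then $\limsup R_n(m)\le\varepsilon$.*

Part 1 extends the impossibility of [GLM21] from the labels to the unlabeled graph, and from one copy to polynomially many. Parts 2 and 3 show that the exponent is asymptotically optimal and that the threshold cannot be moved. The jump is large. For $\lambda=100$, the explicit bounds of Section 2 show that $\log^2n$ copies suffice at $s=0.011$, while $n^8$ copies are useless at $s=0.009$.

We do not treat $\lambda s=1$, the two exponents match only as $\lambda\to\infty$, and our estimator is not computationally efficient.

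**Further related work.**

- McGregor and Sengupta [MS24] reconstruct $G(n,1/2)$ from unlabeled noisy subgraphs, in a regime where these can be aligned pairwise.
- In orbit recovery with fixed dimension and growing Gaussian noise, the sample complexity is governed by the degree of the invariants needed to identify the signal [APS18, B+23]. Theorem 1 has this form, but the noise is fixed and the degree grows with $n$.
- Otter's constant entered graph alignment through signed tree counts [MWXY23, MWXY24] and orthogonal polynomials on Galton–Watson trees [GMS24]. We use both. In those works the data are two graphs or trees whose vertices can be compared. Our estimator has access only to sums over all vertices.
- In shotgun assembly [DJM22], all rooted neighborhoods are observed without noise.

## 2 Main results and global intuition

### 2.1 Some definitions

Graphs have vertex set $[n]$, and $F\wedge F'$ is the intersection of two graphs. We write w.h.p. for "with probability tending to 1". As in [GLM21], $c(\lambda)$ is the largest solution of $e^{-\lambda x}=1-x$. The *excess* of $F$ is
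$$\operatorname{exc}(F)=\max_{U\subseteq[n]}\big(e(F[U])-|U|\big).$$
It equals the number of edges minus the number of vertices in the components that contain a cycle. It also equals $\frac12\sum_v(\deg v-2)$, computed in the 2-core.

A *posterior sample* $\tilde G$ is drawn from the law of $G$ given the copies. Thus $(\tilde G,H_1,\dots,H_m)$ has the law of $(G,H_1,\dots,H_m)$. This is our estimator.

**Fourier expansion.** Under $Q=G(n,p)$, put $\chi_e=(\mathbf 1_e-p)/\sqrt{p(1-p)}$. The products $\chi_S=\prod_{e\in S}\chi_e$ form an orthonormal basis. Let $\Pi_\ell$ be the projection onto degree $\ell$, and let $T_\rho=\sum_\ell\rho^\ell\Pi_\ell$.

For $\rho\in[0,1]$, $T_\rho$ averages over the *$\rho$-resampling*, which retains the state of each pair with probability $\rho$ and redraws it otherwise. Each $G_i'$ is an $r$-resampling of $G$, where $r=(s-p)/(1-p)$.

For an unlabeled graph $S$ without isolated vertices, let $\phi_S$ be the sum of $\chi_{S'}$ over its labeled copies $S'$, normalized in $L^2(Q)$. The $\phi_S$ form an orthonormal basis of the functions invariant under relabeling.

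**Tools.** We use the following known results.

- **(T1)** [Ot48] There are $\alpha^{-j}j^{O(1)}$ unlabeled trees with $j$ edges, rooted or not.
- **(T2)** For laws $P,P'$ and an event $E$, $P(E)\le(\mathrm{KL}(P\|P')+\log2)/\log(1/P'(E))$.
- **(T3)** Reverse hypercontractivity [MOS13]. On any finite product space, $\|T_\rho f\|_{-b}\ge\|f\|_a$ if $f\ge0$, $0<a<1$, $b>0$ and $0\le\rho\le(1-a)/(1+b)$.
- **(T4)** [Bo80] On any product space, $\|\Pi_\ell f\|_q\le C_q^\ell\|f\|_q$ for $1<q<\infty$, where $C_q$ depends only on $q$.
- **(T5)** Rosenthal's inequality. If $q\ge2$ and $Z$ is a sum of $\mathrm{Poi}(\lambda)$ independent copies of $\xi$, then $\|Z-\mathbb EZ\|_q\le C_q(\lambda^{1/2}\|\xi\|_2+\lambda^{1/q}\|\xi\|_q)$.
- **(T6)** [BLM03] Let $Z$ be a function of independent variables, and let $Z^{(e)}$ be its value when variable $e$ is redrawn. Put $V_+=\sum_e\mathbb E'(Z-Z^{(e)})_+^2$, where $\mathbb E'$ averages over the redrawing. If $V_+\le aZ+b$ with $a,b\ge0$, then $\mathbb P(Z>\mathbb EZ+t)\le\exp(-t^2/(4a\mathbb EZ+4b+2at))$.

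### 2.2 General intuition

Since $\mathbb E[\phi_S(H_i)\mid G]=r^{e(S)}\phi_S(G)$, the copies measure the counts of trees with $k$ edges once $m\gg s^{-2k}$. There are about $\alpha^{-k}$ such trees, and about $n$ numbers are needed to describe $G$. Solving $\alpha^{-k}=n$ gives $m=n^\theta$.

Three things must be proved. Subcritical copies reveal nothing beyond these counts, although $n^\theta$ copies contain very rare configurations. Barely enough counts do determine $G$. Finally, a giant intersection reveals far more.

**Theorem 2.** *Let $\lambda\ge3$, $\lambda s<1$ and $q_*=\lfloor\lambda\rfloor\big(\frac1{\lambda s}-1\big)$. If $m\le n^{\theta'}$ for a constant*
$$\theta'<\theta-\frac{\theta-1}{q_*+2},$$
*then $I(G;H_1,\dots,H_m)=o(n)$ and $\liminf R_n(m)\ge\lambda/2-1$.*

**Theorem 3.** *For every $\varepsilon>0$ there are $\lambda_0$ and $C$ such that, for all $\lambda\ge\lambda_0$ and $s\in(0,1]$, $m\ge n^{(1+\varepsilon)\theta+C}$ implies $\limsup R_n(m)\le\varepsilon$.*

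**Theorem 4.** *If $\lambda s>1$ and $m/\log n\to\infty$, then $\limsup R_n(m)\le\lambda(1-c(\lambda)^2)$.*

*Proof of Theorem 1.* Suppose $\lambda s\le\mu$. Then $q_*\ge(1-\mu)/(2s)$ and $s<1/\lambda$. As $\lambda\to\infty$, we have $\theta/q_*\to0$ and $\theta\to\infty$, uniformly in $s$. Parts 1 and 2 follow from Theorem 2, and from Theorem 3 applied with $\varepsilon/2$. Part 3 follows from Theorem 4, since $\lambda(1-c(\lambda)^2)\to0$. ∎

## 3 What subcritical copies reveal: proof of Theorem 2

Let $K=\lfloor\lambda\rfloor$. Fix $q\in(0,q_*)$ with $\theta'<\theta-(\theta-1)/(q+2)$, and then $s_1\in(s,1/\lambda)$ with $q<K(s_1/s-1)$. Note that $s_1<1/3<\alpha$.

We generate a copy $H$ in two stages.

1. Keep each edge of $G$ with probability $s_1$ and relabel uniformly. The result $J$ has the subcritical law $Q_1=G(n,p_1)$, where $p_1=s_1p$.
2. Add each non-edge of $J$ with probability $p(1-s)/(1-p)$. Keep each edge of $J$ with the probability $s_2=s/s_1+o(1)$ that makes the result a copy of $G$.

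The edge correlations $r_1,r_2$ of the two stages satisfy $r_1^2\le s_1$, $r_1r_2=r$ and $r_2\to s/\sqrt{s_1}<1$.

Given $G$, let $g_G$ be the density of $J$ with respect to $Q_1$, and $L_G$ the density of $H$ with respect to $Q$. Then $L_G=Ag_G$, where $Af=\mathbb E[f(J)\mid H]$ is computed under the unconditional law. If $\phi^1_S$ denotes the basis for $Q_1$, then
$$\mathbb E[\phi^1_S(J)\mid G]=r_1^{e(S)}\phi_S(G),\qquad A\phi_S^1=r_2^{e(S)}\phi_S.$$

### 3.1 Expanding the likelihood ratio

Let $B=\lfloor\sqrt{\log n}\rfloor$. Call a graph *thin* if its excess is at most $B$. The following lemma is proved in Appendix A.1.

**Lemma 5.** *(i) For every $\alpha'<\alpha$, there are at most $n^{o(1)}\alpha'^{-j}$ unlabeled thin graphs with $j$ edges and no isolated vertices, uniformly in $j$. (ii) For large $n$, $\mathbb P(J\text{ is not thin})\le n^{-B}$.*

Let $g^\circ_G=g_G\mathbf 1_{\rm thin}$. The next computation adapts the edge-orbit argument of [WXY23, Fe25].

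**Lemma 6.** $\mathbb E\|g_G^\circ\|_2^2\le n^{o(1)}$.

*Proof.* Let $J_1,J_2$ be conditionally independent $s_1$-percolations of $G$, without relabeling, and let $\pi$ be uniform. Expanding the square and using invariance under relabeling,
$$\mathbb E\|g_G^\circ\|_2^2=\sum_{F\text{ thin}}\mathbb P(J_2=F^\pi\mid J_1=F).$$
The graph $J_2$ is an $r_1^2$-resampling of $J_1$. Fix $\pi$, the set $\mathcal R$ of retained pairs, and the redrawn values, and count the solutions $F$ of $J_2=F^\pi$.

This equation determines $F$ on every $\pi$-orbit of pairs not contained in $\mathcal R$. It forces $F$ to be constant on every other orbit. So a solution is determined by the union $S$ of the orbits contained in $\mathcal R\cap F$. This graph satisfies $S^\pi=S$ and $S\subseteq\mathcal R$, and it is thin if $F$ is. The sum is therefore at most
$$\sum_{S\text{ thin, labeled}}\mathbb P(S^\pi=S)\,s_1^{e(S)}=\sum_{S\text{ thin, unlabeled}}s_1^{e(S)}.$$
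Since $s_1<\alpha$, Lemma 5(i) concludes the proof. ∎

Let $k'=\lfloor\log n\log\log n\rfloor$ and
$$\bar L_G=\sum_{S\text{ thin},\ e(S)\le k'}r^{e(S)}\phi_S(G)\,\phi_S.$$

**Lemma 7.** $\mathbb E\|L_G-\bar L_G\|_1=n^{-\omega(1)}$.

*Proof.* Write $g_G^\circ=\sum_Sc_S\phi_S^1$. By Lemma 5(ii), $\mathbb E\|L_G-Ag_G^\circ\|_1\le n^{-B}$. By Lemma 6, the terms of $Ag_G^\circ$ with $e(S)>k'$ have total expected squared norm at most $r_2^{2k'}n^{o(1)}=n^{-\omega(1)}$.

There remain $e^{O(k'\log k')}=n^{o(B)}$ graphs $S$. For each of them, Cauchy–Schwarz gives
$$\mathbb E\big|c_S-r_1^{e(S)}\phi_S(G)\big|\le\mathbb E\big[|\phi_S^1(J)|\,\mathbf 1_{J\text{ not thin}}\big]\le n^{-B/2}.$$
So we may replace $c_S$ by $r_1^{e(S)}\phi_S(G)$.

Finally we discard each $S$ that is not thin, at a cost of at most $\|\phi_S\|_1^2$. Let $S_0$ be the union of the components of $S$ with more edges than vertices. Let $N_0\le n^{v(S_0)}$ be the number of labeled copies $S_0'$ of $S_0$. Then
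$$\phi_S=N_0^{-1/2}\sum_{S_0'}\chi_{S_0'}\psi_{S_0'},$$
where $\psi_{S_0'}$ has unit $L^2$ norm and is independent of $\chi_{S_0'}$. Since $\mathbb E|\chi_e|\le2\sqrt p$,
$$\|\phi_S\|_1^2\le n^{v(S_0)}(4p)^{e(S_0)}\le(4\lambda)^{k'}n^{-B}=n^{-B+o(B)}.\qquad∎$$

### 3.2 Negative moments

To turn an $L^2$ bound into a Kullback–Leibler bound without losing a factor in the exponent, we need $L_G$ to be very rarely small. Reverse hypercontractivity alone gives negative moments of order below $s_1/s-1$. We multiply this order by $K$ by hiding the signal among $K$ exchangeable layers. A similar averaging underlies privacy amplification by shuffling [BBGN19].

**Lemma 8.** *With probability $1-O(\log^{-2}n)$ over $G$, we have $\mathbb E_QL_G^{-q}\le n^{o(1)}$.*

*Proof.* Define $\rho$ by $(1-\rho)(1-p)=1-s_2$, so that $\rho\to s/s_1$. The second stage can be realized as $H=H^{(0)}\cup\dots\cup H^{(K)}$, with independent layers:

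- $H^{(1)}$ is a $\rho$-resampling of $J$ at density $p_1$;
- $H^{(2)},\dots,H^{(K)}$ have law $Q_1$;
- $H^{(0)}\sim G(n,p_0)$, where $(1-p_0)(1-p_1)^K=1-p$.

Here $p_0\ge0$ because $Ks_1<1$. Given $G$, the layer $H^{(1)}$ has density $f=T_\rho g_G$.

Under the law in which $H^{(1)},\dots,H^{(K)}$ are independent with law $Q_1$, symmetry gives
$$L_G(H)=\mathbb E[f(H^{(1)})\mid H]=\mathbb E\Big[\frac1K\sum_{i=1}^Kf(H^{(i)})\ \Big|\ H\Big].$$
Jensen's inequality and the inequality of arithmetic and geometric means yield
$$\mathbb E_QL_G^{-q}\le\big(\mathbb E_{Q_1}f^{-q/K}\big)^K.$$
Since $q/K<s_1/s-1$, (T3) bounds the right side by $\|g_G\|_a^{-q}$ for a fixed small $a>0$.

By Lemmas 5 and 6, with the stated probability $\|g_G^\circ\|_1\ge1/2$ and $\|g_G^\circ\|_2\le n^{o(1)}$. Hölder's inequality then gives $\|g_G\|_a\ge\|g_G^\circ\|_a\ge n^{-o(1)}$. ∎

### 3.3 Proof of Theorem 2

We bound the mutual information by a covering argument, as in [YB99]. Fix a small $\delta>0$ and let $k=\lfloor(1-\delta)\log n/\log(1/\alpha)\rfloor$. Call a thin graph $S$ *small* if $e(S)\le k$. By Lemma 5 there are at most $n^{1-\delta+o(1)}$ small graphs. The remaining part $L_G^{\rm hi}$ of $\bar L_G$ satisfies
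$$\mathbb E\|L_G^{\rm hi}\|_2^2\le n^{o(1)}(s^2/\alpha)^k=n^{-(1-\delta)(\theta-1)+o(1)}.$$

By Markov's inequality, with probability $1-O(\log^{-2}n)$ the graph $G$ is *typical*, meaning that:

- $\|L_G-\bar L_G\|_1\le n^{-\omega(1)}$ and $\mathbb E_QL_G^{-q}\le n^{o(1)}$;
- $\|L_G^{\rm hi}\|_2^2\le n^{-(1-\delta)(\theta-1)+o(1)}$;
- $|\phi_S(G)|\le n$ for every small $S$.

Partition the typical graphs into cells by rounding $\phi_S(G)$ to precision $n^{-\theta}$ for every small $S$. Put all other graphs in one extra cell. There are $e^{o(n)}$ cells.

Let $L,L'$ be the densities of two typical graphs in the same cell. Then $L-L'=\Delta+\Delta'$, where
$$\|\Delta\|_2^2\le n^{-(1-\delta)(\theta-1)+o(1)},\qquad\|\Delta'\|_1\le n^{-\omega(1)}.$$
Let $\psi(x,y)=x\log(x/y)-x+y$ and $a=2(q+1)/(q+2)\in(1,2)$. We have both
$$\psi(x,y)\le C|x-y|^ay^{1-a}\qquad\text{and}\qquad\psi(x,y)\le|x-y|\,|\log(x/y)|.$$
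Also $|\log(L/L')|\le n^3$ everywhere. Use the first bound where $|\Delta|\ge|\Delta'|$ and the second elsewhere. By Hölder's inequality, the divergence between the two laws of a copy is
$$\mathbb E_Q\psi(L,L')\le C'\|\Delta\|_2^a\big(\mathbb E_QL'^{-q}\big)^{1-a/2}+2n^3\|\Delta'\|_1\le n^{-(1-\delta)(\theta-1)\frac{q+1}{q+2}+o(1)}.$$
For small $\delta$, $m$ times this is $o(n)$.

Thus the information carried by the copies given a typical cell is $o(n)$. The cell itself has entropy $o(n)$. The extra cell contributes at most $\mathbb E[\mathbf 1_{G\text{ atypical}}\log(1/Q(G))]=O(n/\log n)$. Hence $I(G;H_1,\dots,H_m)=o(n)$.

For a fixed graph $F$ with at most $2\lambda n$ edges,
$$\mathbb P\big(\exists\pi:\ e(G\wedge F^\pi)\ge(1+\delta)n\big)\le n!\,2^{2\lambda n}p^{(1+\delta)n}=n^{-\delta n+o(n)}.$$
By (T2), w.h.p. any estimator either has more than $2\lambda n$ edges, or shares fewer than $(1+\delta)n$ edges with $G$ under every relabeling. In both cases $\operatorname{dist}(G,\hat G)\ge(\lambda/2-1-\delta-o(1))n$ w.h.p. Let $\delta\to0$. ∎

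## 4 Reconstruction from tree polynomials: proof of Theorem 3

We give each vertex $u$ two vectors. The *signature* $x(u)$ has nearly the largest dimension that its polynomial degree allows. The *tag* $y(u)$ is cheaper, and tells nearby vertices apart. We estimate a sum of tensor powers of these vectors and then identify its summands.

### 4.1 Polynomials on Galton–Watson trees

Let $t$ be a $\mathrm{Poi}(\lambda)$ Galton–Watson tree, and let $t_w$ be the subtree of a child $w$ of the root. In a *$\rho$-correlated pair* $(t,t')$, the roots have $\mathrm{Poi}(\lambda\rho)$ common children, which carry independent $\rho$-correlated pairs. Each root also has $\mathrm{Poi}(\lambda(1-\rho))$ children carrying independent trees.

We use the polynomials $f_\tau$ of [GMS24, Theorem 4], indexed by finite rooted trees. Put $f_\bullet=1$. If the root of $\tau$ has $N_\sigma$ subtrees equal to $\sigma$, put
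$$f_\tau(t)=\Big(\prod_\sigma N_\sigma!\Big)^{1/2}\Big[\prod_\sigma z_\sigma^{N_\sigma}\Big]\ e^{-\sqrt\lambda z_\bullet}\prod_w\Big(1+\lambda^{-1/2}\sum_\sigma z_\sigma f_\sigma(t_w)\Big),$$
where the brackets extract a coefficient. This depends only on the first $\operatorname{depth}(\tau)$ generations of $t$. For a $\rho$-correlated pair,
$$\mathbb E f_\tau(t)f_{\tau'}(t')=\rho^{e(\tau)}\mathbf 1_{\tau=\tau'}.\tag{1}$$
Indeed, by induction the product of the two generating functions has mean $\exp(\sum_\sigma\rho^{e(\sigma)+1}z_\sigma z'_\sigma)$.

Also $\sup_{\lambda\ge1}\|f_\tau\|_q<\infty$ for all $\tau$ and $q$. To see this, take the logarithm of the generating function. Then $f_\tau$ is a fixed polynomial in the sums $\lambda^{-i/2}\sum_w(f_{\sigma_1}\cdots f_{\sigma_i})(t_w)$, centered when $i=1$, and (T5) applies inductively.

Let $\mathcal A_0$ be a set of $4a$ rooted trees, each with between $1$ and $\ell_0$ edges. Given $\mathcal A_i$, split it into equal halves $\mathcal A',\mathcal A''$. Let $\mathcal A_{i+1}$ consist of the trees whose root has two subtrees, one from each half. Then $|\mathcal A_i|=4a^{2^i}$. Its trees have at most $(\ell_0+2)2^i$ edges and depth at most $\ell_0+i$. Writing $f_{\mathcal A}=(f_\tau)_{\tau\in\mathcal A}$, we have
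$$f_{\mathcal A_{i+1}}(t)=\lambda^{-1}\sum_{w\ne w'}f_{\mathcal A'}(t_w)\otimes f_{\mathcal A''}(t_{w'}).\tag{2}$$

The next bound is uniform in the degree of the polynomials, which is essential.

**Lemma 9.** *Given $\mathcal A_0$ and $q\ge4$, there is $\kappa\ge1$ such that $\|\langle b,f_{\mathcal A_i}\rangle\|_q\le\kappa|b|$ for all $\lambda\ge\kappa^4$, all $i$ and all vectors $b$.*

*Proof.* Let $\kappa_i$ be the best constant at level $i$. Then $\kappa_0$ is bounded uniformly in $\lambda$. Color the children red or blue at random and put
$$U=\lambda^{-1/2}\sum_{w\text{ red}}f_{\mathcal A'}(t_w),\qquad V=\lambda^{-1/2}\sum_{w\text{ blue}}f_{\mathcal A''}(t_w).$$
These vectors are independent and centered, and $f_{\mathcal A_{i+1}}=4\mathbb E[U\otimes V\mid t]$.

By (1) and (T5), $\|\langle b,U\rangle\|_q\le\kappa'|b|$ with $\kappa'=C_q(1+\lambda^{-1/4}\kappa_i)$, and likewise for $V$. For a matrix $b$, conditioning on $V$ and using Minkowski's inequality gives
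$$\|U^{\mathsf T}bV\|_q\le\kappa'\big\||bV|\big\|_q\le\kappa'^2|b|.$$
Thus $\kappa_{i+1}\le4C_q^2(1+\lambda^{-1/4}\kappa_i)^2$. Take $\kappa=\max(1,\sup_\lambda\kappa_0,16C_q^2)$ and use induction. ∎

### 4.2 Signatures and tags

We choose the parameters in the following order. None depends on $\lambda$ or $s$.

1. By (T1), choose $\ell_0$, $a\ge2$ and a set $\mathcal A_0$ of $4a$ rooted trees with $\ell_0$ edges, so that $(\ell_0+2)/\log a\le(1+\varepsilon/2)/\log(1/\alpha)$.
2. Let $\mathcal B_0$ consist of the stars with $1,\dots,8$ leaves, rooted at their centers. Build $\mathcal B_i$ in the same way as $\mathcal A_i$. Choose an even $d$ with $2^{d/32}\ge2a$.
3. For a small constant $\zeta$, let $N=2^j$ satisfy $\zeta\log n\le N<2\zeta\log n$. Put $M=|\mathcal A_j|=4a^N$ and $M'=|\mathcal B_j|=4\cdot2^N$. Let $D$ be the least even integer with $a^{N(D-2)}\ge n$. Then $D$ is bounded and $DN\le4N+\log n/\log a$. Take $\zeta$ so small that $M\le n^{1/10}$ and
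$$k:=1+20dN+(\ell_0+2)DN\le(1+\varepsilon)\frac{\log n}{\log(1/\alpha)}.\tag{3}$$
4. Let $\Lambda=n^\eta$. Below, $\Lambda^{O(1)}$ denotes a power bounded in terms of $d$ and $D$ only. Choose $\eta>0$ so small that all these factors are at most $2^{N/100}$.
5. Fix $q\ge\max(20/\eta,\,8(d+D))$. Let $\kappa$ be given by Lemma 9 for both families.

From now on $\lambda\ge\kappa^4$ is fixed. Let $h=\ell_0+j=O(\log\log n)$.

Call a vertex $u$ *tame* if its ball of radius $h$ is a tree $t$, all vertices of this ball have degree at most $\log n$, and $|f_\tau(t)|\le\Lambda$ for all $\tau\in\mathcal A_j\cup\mathcal B_j$. For tame $u$ put
$$x(u)=M^{-1/2}f_{\mathcal A_j}(t),\qquad y(u)=M'^{-1/2}f_{\mathcal B_j}(t).$$
For other vertices set both to zero. Thus $|x(u)|,|y(u)|\le\Lambda$. A hat denotes normalization to unit length, with $\hat0=0$. By Lemma 9, the root of a Galton–Watson tree is tame with probability at least $1-n^{-10}$.

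We use the standard comparison given by breadth-first exploration. At radius $O(\log\log n)$, the exploration visits $n^{o(1)}$ vertices as long as degrees stay below $\log n$.

> **(L)** At radius $O(\log\log n)$, the balls of $G$ around one or two given vertices can be coupled with independent Galton–Watson trees, with failure probability $n^{-1+o(1)}$. The balls around one vertex in $G$ and in its $\rho$-resampling can likewise be coupled with a $\rho$-correlated pair, uniformly in $\rho$. For trees $t,t'$ with degrees at most $\log n$, the probability that two given balls are disjoint and isomorphic to $t,t'$ is at most twice the Galton–Watson probability.

The vectors $x(u),y(u)$ are not low-degree polynomials in the edges, but they are close to such polynomials.

**Lemma 10.** *There are vectors $X(u),Y(u)$, equivariant under relabeling, whose coordinates have degrees at most $(\ell_0+2)N$ and $10N$ respectively, such that*
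$$\mathbb E\big[|X(u)-x(u)|^2+|Y(u)-y(u)|^2\big]\le\Lambda^3/n.$$
*The $L^q$ norms of $|X(u)|$ and $|Y(u)|$ are at most $n^{C_1}$, where $C_1$ depends only on $\varepsilon$.*

*Proof.* Let $g$ equal $f_\tau$ of the ball of $u$ when $u$ is tame, and zero otherwise. Put $\ell=e(\tau)$. We replace $g$ by $\Pi_\ell g$ in every coordinate. The $L^q$ bound follows from (T4).

By (1) and (L), $\langle g,T_\rho g\rangle=\rho^\ell+O(\Lambda^2n^{-1+o(1)})$, uniformly in $\rho\in[0,1]$. Applying this at $\rho^2$, $\rho$ and $1$ gives
$$\sum_i(\rho^i-\rho^\ell)^2\|\Pi_ig\|_2^2\le\Lambda^2n^{-1+o(1)}.$$
For $\rho=1-1/(2\ell)$ and $i\ne\ell$, we have $|\rho^i-\rho^\ell|\ge1/(4\ell)$. Since $\ell=O(\log n)$, it follows that $\|g-\Pi_\ell g\|_2^2\le\Lambda^2n^{-1+o(1)}$. ∎

Put $\beta=2\Lambda M^{-1/2}$ and $\nu=2^{-N/8}$. Sums over $(u,v)$ run over oriented edges. For a triple $b=(b_1,b_2,b_3)$ of unit vectors, let
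$$Z_b(G)=\sum_{(u,v)}\langle b_1,y(u)\rangle^d\langle b_2,y(v)\rangle^d\min\big(|\langle b_3,x(u)\rangle|,\beta\big)^D.$$
Call $u$ *good* if $|y(u)|\ge1/\log n$ and $|\langle\hat y(u),\hat y(u')\rangle|\le\nu$ for every $u'\ne u$. The following lemma is proved in Appendix A.2.

**Lemma 11.**

- *(a) W.h.p., $\sup_b|Z_b(G)-\mathbb EZ_b(G)|=o(1)$.*
- *(b) W.h.p., for every unit vector $b_3$, at most $M\Lambda$ vertices satisfy $|\langle b_3,x(u)\rangle|>\beta$.*
- *(c) $\mathbb P(|y(u)|\ge1/\log n\text{ and }u\text{ is not good})\to0$.*
- *(d) W.h.p.,*
$$\sum_{u,u'}\langle x(u),x(u')\rangle^{2D-2}\le n\Lambda^{O(1)},\qquad\sum_{u,u'}\big(\langle x(u),x(u')\rangle^2+\langle y(u),y(u')\rangle^2\big)\le\frac{n^2\Lambda^{O(1)}}{M'}.$$
- *(e) $\mathbb P\big(\min(|x(u)|,|y(u)|)<1/(5\lambda)\big)\le4e^{-\lambda/(4\kappa^4)}+o(1)$.*

### 4.3 One tensor determines the graph

Define
$$W(G)=\sum_{(u,v)}Y(u)^{\otimes d}\otimes Y(v)^{\otimes d}\otimes X(u)^{\otimes D}.$$
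Its coordinates are invariant polynomials of degree at most $k$. Let $w(G)$ be the same sum with $x,y$ in place of $X,Y$. We test this tensor against its own summands, much as one retrieves a pattern from a higher-order associative memory [Ne88].

**Proposition 12.** *If $\lambda$ is large enough in terms of $\varepsilon$, then every coupling of two $G(n,p)$ graphs $G,\tilde G$ with $\mathbb E|W(G)-W(\tilde G)|^2\to0$ satisfies $\limsup\mathbb E\operatorname{dist}(G,\tilde G)/n\le\varepsilon$.*

*Proof.* In this proof, unprimed vertices belong to $G$ and primed vertices to $\tilde G$. Each carries the vectors computed in its own graph. Give each oriented edge the weight
$$\omega(u,v)=|y(u)|^d|y(v)|^d|x(u)|^D.$$
A *test* is an edge $(u,v)$ of $G$ with $u,v$ good and $|x(u)|\ge1/\log n$. It defines the triple $b=(\hat y(u),\hat y(v),\hat x(u))$ and the unit tensor $\mathbf b=b_1^{\otimes d}\otimes b_2^{\otimes d}\otimes b_3^{\otimes D}$. W.h.p. all degrees in both graphs are at most $\log n$.

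**Step 1: replacing $W$ by $w$.** For a test, put $\gamma(u')=|\langle b_3,x(u')\rangle|$ and
$$\delta(u')=|\langle b_1,Y(u')-y(u')\rangle|+|\langle b_2,Y(u')-y(u')\rangle|+|\langle b_3,X(u')-x(u')\rangle|.$$
For every vector $z$,
$$\sum_u\langle x(u),z\rangle^2\le|z|^2\Big(\sum_{u_1,u_2}\langle x(u_1),x(u_2)\rangle^2\Big)^{1/2},$$
and the same holds for $y$. By Lemmas 10 and 11(d), w.h.p. the sum over all tests of $\sum_{u'}\delta(u')^2$ is at most $n\Lambda^{O(1)}M'^{-1/2}$.

Apply Cauchy–Schwarz to the tensors $\sum_ux(u)^{\otimes(2D-2)}$ and $\sum_{u'}x(u')^{\otimes(2D-2)}$. By Lemma 11(d), the sum over all tests of $\sum_{u'}\gamma(u')^{2D-2}$ is at most $n\Lambda^{O(1)}$. So all but $o(n)$ tests satisfy
$$\sum_{u'}\delta(u')^2\le M'^{-1/4},\qquad\sum_{u'}\gamma(u')^{2D-2}\le\Lambda^{O(1)}.$$
For these tests, expanding the powers and using Cauchy–Schwarz gives
$$|\langle\mathbf b,W(\tilde G)-w(\tilde G)\rangle|\le\Lambda^{O(1)}\sum_{(u',v')}\Big[\big(\delta(u')+\delta(v')\big)\gamma(u')^{D-1}+\delta(u')^2\Big]\le\Lambda^{O(1)}M'^{-1/8}=o(1).$$
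The same argument applies with $G$ in place of $\tilde G$. Hence w.h.p., uniformly over all but $o(n)$ tests,
$$\langle\mathbf b,w(G)\rangle=\langle\mathbf b,w(\tilde G)\rangle+o(1).\tag{4}$$

**Step 2: cancelling the bulk.** The two graphs have the same law, so Lemma 11(a) gives $Z_b(G)=Z_b(\tilde G)+o(1)$, uniformly in $b$. Subtract this from (4).

On the left, all remaining terms are nonnegative, because $d$ and $D$ are even. The test itself contributes $\omega(u,v)-o(1)$. On the right, only edges with $\gamma(u')>\beta$ remain. By Lemma 11(b) there are at most $M\Lambda\log n$ of them.

Let $\Gamma(u,u')=\langle\hat y(u),\hat y(u')\rangle^2$ if this is at least $\sqrt\nu$, and $\Gamma(u,u')=0$ otherwise. The remaining edges with $\Gamma(u,u')\Gamma(v,v')=0$ contribute at most $M\Lambda^{O(1)}\nu^{d/4}$, which is $o(1)$ by the choice of $d$. Since $d\ge4$,
$$\omega(u,v)\le\sum_{(u',v')}\omega(u',v')\,\Gamma(u,u')^2\,\Gamma(v,v')^2+o(1).\tag{5}$$

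**Step 3: double counting.** Fix $u'$, and suppose that $i$ good vertices $u$ have $\Gamma(u,u')>0$. The Gram matrix of their normalized tags has norm at most $1+i\nu$. Hence
$$i\sqrt\nu\le\sum_{u\text{ good}}\Gamma(u,u')\le1+i\nu.$$
This forces $i\le2/\sqrt\nu$. By symmetry between the graphs,
$$\sum_{u\text{ good}}\Gamma(u,u')\le1+o(1),\qquad\sum_{u'\text{ good}}\Gamma(u,u')\le1+o(1).\tag{6}$$

Let $\Gamma^*(u',v')\in[0,1]$ be the maximum of $\Gamma(u,u')\Gamma(v,v')$ over all tests $(u,v)$.

By Lemma 9 and (L), the variables $\deg u$, $|x(u)|$ and $|y(u)|$ have bounded moments up to order $8(d+D)$. So $n^{-1}\sum\omega$ is bounded in $L^2$, and $\mathbb E\sum\omega^2=O(n)$. Together with Lemma 11(c), these moment bounds show that the edges not covered by (5) have total weight $o(n)$ in probability. Summing (5) and using (6), we get w.h.p.
$$\sum_{(u,v)}\omega(u,v)\le\sum_{(u',v')}\omega(u',v')\Gamma^*(u',v')+o(n).$$
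By uniform integrability this also holds in expectation. The two graphs have the same expected total weight, so
$$\mathbb E\sum_{(u',v')}\omega(u',v')\big(1-\Gamma^*(u',v')\big)=o(n).\tag{7}$$

**Step 4: the bijection.** Match good vertices $u$ and $u'$ when $\Gamma(u,u')>2/3$. By (6) this is a partial bijection. Extend it to a permutation.

Consider the edges of $\tilde G$ whose endpoints are good and have signatures and tags of norm at least $1/(5\lambda)$. Their weights are bounded below. By (7), all but $o(n)$ of them have $\Gamma^*>2/3$, and are therefore mapped to edges of $G$.

By Lemma 11(c), (e) and Cauchy–Schwarz, the expected number of other edges is at most $\big(2(\lambda+1)e^{-\lambda/(8\kappa^4)}+o(1)\big)n$. Since $\mathbb Ee(G)=\mathbb Ee(\tilde G)$, the expected distance is at most twice this. It is below $\varepsilon n$ for large $\lambda$. ∎

*Proof of Theorem 3.* By Lemma 10 and Hölder's inequality, $\mathbb E|W(G)|^2\le n^{C_2}$, where $C_2$ depends only on $\varepsilon$. The estimator
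$$\hat W=\frac1m\sum_{i=1}^m(T_{1/r}W)(H_i)$$
is unbiased given $G$, since $W$ is invariant and $T_rT_{1/r}W=W$. By (3),
$$\mathbb E|\hat W-W(G)|^2\le r^{-2k}n^{C_2}/m\le2n^{(1+\varepsilon)\theta+C_2}/m.$$
This tends to zero if $C=C_2+1$. The same bound holds for a posterior sample $\tilde G$, so Proposition 12 applies. ∎

**Remark.** The tensor $W(G)$ is a function of the counts of subgraphs with at most $k$ edges. Drawing $\tilde G$ conditionally on these counts shows that, for large $\lambda$, subgraphs with at most $(1+\varepsilon)\log n/\log(1/\alpha)$ edges determine $G$ up to $\varepsilon n$ edits in expectation.

The constant is optimal. With $1-\varepsilon$ in place of $1+\varepsilon$, a first moment bound shows that all such subgraphs of $G$ are thin with probability $1-n^{-\omega(1)}$. By Lemma 5 their counts have entropy $o(n)$, and the last step of Section 3.3 applies.

## 5 Gluing above the threshold: proof of Theorem 4

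Let $\tilde G$ be a posterior sample, and put $\Phi(F,F')=\max_\pi\operatorname{exc}(F^\pi\wedge F')$. We first show that $\tilde G$ nearly contains the 2-core of a typical percolation of $G$. We then glue these embeddings together.

**Lemma 13.** *Let $J$ be an $s$-percolation of $G$, independent of $\tilde G$ given $G$. Then $\mathbb E[\operatorname{exc}(J)-\Phi(J,\tilde G)]=o(n)$.*

*Proof.* The $G_i'$ are independent given $G$, and $\tilde G$ has entropy $O(n\log n)$. By symmetry,
$$I(\tilde G;G_1'\mid G)=O(n\log n)/m=o(n).$$
Let $P'$ be the law under which $\tilde G$ and $G_1'$ are independent given $G$. By (T2), events of $P'$-probability $e^{-\Omega(n)}$ have true probability $o(1)$.

Fix $\delta>0$ and let $J_1=G\wedge G_1'$. W.h.p. both $G$ and $\tilde G$ have at most $\lambda n$ edges, degrees at most $\log n$, and at most $\delta n/2$ vertex-disjoint cycles. Restricted to this case, the following two events have $P'$-probability $e^{-\Omega(n)}$.

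The first is $\Phi(J_1,\tilde G)>\mathbb E[\Phi(J,\tilde G)\mid G,\tilde G]+\delta n$. This follows from the bounded differences inequality.

The second is $\Phi(G_1',\tilde G)>\Phi(J_1,\tilde G)+\delta n$. If it occurs, some subgraph $S\subseteq\tilde G$ embeds in $G_1'$ with
$$e(S)-v(S)>\operatorname{exc}(S_0)+\delta n,$$
where $S_0$ is the spanning subgraph of $S$ mapped into $J_1$. Suppose $S_0$ has $i$ components. At most $\delta n/2$ of them contain a cycle, so $e(S)-e(S_0)\ge i+\delta n/2$. There are $e^{O(n)}$ choices of $(S,S_0)$, and at most $n^i(\log n)^n$ embeddings of $S_0$ in $J_1$. Each embedding sends $S\setminus S_0$ to added edges with probability at most $p^{e(S)-e(S_0)}$. The union bound gives $n^{-\delta n/2+o(n)}$.

Finally, $\Phi(G_1',\tilde G)=\Phi(H_1,\tilde G)$ has the law of $\Phi(H_1,G)\ge\operatorname{exc}(J_1)$. By the Efron–Stein inequality, $\operatorname{exc}(J_1)$ has variance $O(n)$. Hence $\mathbb E\Phi(J,\tilde G)\ge\mathbb E\operatorname{exc}(J)-3\delta n-o(n)$. Since $\Phi(J,\tilde G)\le\operatorname{exc}(J)$, the lemma follows. ∎

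The next lemma is a rigidity statement of the kind used in [DD23, Va26]. Appendix A.3 proves the form we need.

**Lemma 14.** *For each $\delta>0$, the following holds w.h.p. If $S\subseteq G$ has minimum degree at least $2$ and a permutation $\sigma$ maps $S$ into $G$, then $\sigma$ moves at most $\delta n$ vertices of $S$-degree at least $3$.*

*Proof of Theorem 4.* Let $\pi_J$ attain $\Phi(J,\tilde G)$, and let $J^\circ$ consist of the edges of $J$ that $\pi_J$ maps into $\tilde G$. A *branch vertex* of a graph is one whose degree in the 2-core is at least $3$.

Fix $s_0\in(1/\lambda,s)$. Let $J_0$ be an $s_0$-percolation of $G$, and let $V_3$ be its set of branch vertices. Form $J$ and $J'$ independently from $J_0$, by adding each other edge of $G$ with probability $\varrho=(s-s_0)/(1-s_0)$. Both are $s$-percolations. All of this is done independently of $\tilde G$ given $G$. The $o(n)$ bounds below hold in expectation.

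**Step 1: the embeddings agree on $V_3$.** The excess is supermodular, directly from its definition:
$$\operatorname{exc}(F)+\operatorname{exc}(F')\le\operatorname{exc}(F\wedge F')+\operatorname{exc}(F\cup F').$$
Applying this twice with Lemma 13 gives $\operatorname{exc}(J_0\wedge J^\circ\wedge J'^\circ)\ge\operatorname{exc}(J_0)-o(n)$. So all but $o(n)$ vertices of $V_3$ have degree at least $3$ in the 2-core $S$ of this intersection. Apply Lemma 14 in $\tilde G$, to $\pi_J(S)$ and $\pi_{J'}\pi_J^{-1}$. It follows that $\pi_J=\pi_{J'}$ on all but $o(n)$ vertices of $V_3$.

**Step 2: short paths are preserved.** Fix $\ell$. A *link* is a path of $G$ with at most $\ell$ edges joining two distinct vertices of $V_3$. Say that $J$ *honors* a link if the link lies in $J^\circ$ and $\pi_J=\pi_{J'}$ at its ends.

A link contained in $J$ lies in the 2-core of $J$. By Lemma 13, only $o(n)$ branch vertices of $J$ lose a 2-core edge on passing to $J^\circ$. A link in $J$ that avoids these vertices lies in $J^\circ$, as one sees by following it from one end.

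The number of paths of length at most $\ell$ through a vertex has bounded second moment. So any $o(n)$ vertices meet $o(n)$ links. Hence only $o(n)$ links lie in $J$ without being honored.

**Step 3: gluing.** Condition on $G,\tilde G,J_0,J'$. Discard a link in either of two cases:

- with conditional probability at least $\varrho^{2\ell}/2$, it lies in $J$ and is not honored;
- for one of its ends $u$, the $\ell$-ball around $\pi_{J'}(u)$ in $\tilde G$ is not a tree.

This discards $o(n)$ links. If $J$ honors a remaining link, then $\pi_J$ maps it onto the unique path of length at most $\ell$ between the $\pi_{J'}$-images of its ends. This map does not depend on $J$.

Any two remaining links lie in $J$ with probability at least $\varrho^{2\ell}$, so some $J$ honors both. Their maps are therefore compatible and jointly injective. Thus a single permutation sends all remaining links into $\tilde G$.

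**Step 4: links cover the 2-core.** A vertex $v$ with three $J_0$-neighbors in the giant component of $J_0-v$ belongs to $V_3$. Up to an event of probability $o(1)$, such a vertex has three $J_0$-branches reaching any fixed depth. As the depth grows, the limiting probabilities of both conditions tend to $\mathbb P(\mathrm{Poi}(\lambda s_0c(\lambda s_0))\ge3)$. So in the local limit, $V_3$ contains every vertex with three infinite $J_0$-branches.

In this limit both sides of an edge are infinite with probability $c(\lambda)^2$, and an infinite side almost surely contains such a vertex. Links therefore cover at least $(\lambda/2)(c(\lambda)^2-o_\ell(1))n-o(n)$ edges in expectation. Hence
$$\mathbb E\operatorname{dist}(G,\tilde G)\le\lambda\big(1-c(\lambda)^2+o_\ell(1)\big)n+o(n).$$
Let $\ell\to\infty$. ∎

## References

- [AH26] T. Ameen, B. Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450.
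- [APS18] E. Abbe, J. Pereira, A. Singer. Estimation in the group action channel. ISIT, 2018.
- [B+23] A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.
- [BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.
- [BLM03] S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 2003.
- [Bo80] J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'analyse fonctionnelle*, 1979–80.
- [DD23] J. Ding, H. Du. Matching recovery threshold for correlated random graphs. *Ann. Statist.*, 2023.
- [DJM22] J. Ding, Y. Jiang, H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. arXiv:2208.09876.
- [Du25] H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077.
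- [Fe25] C. Feng. Strong detection threshold for correlated Erdős–Rényi graphs with constant average degree. arXiv:2506.12752.
- [GLM21] L. Ganassali, M. Lelarge, L. Massoulié. Impossibility of partial recovery in the graph alignment problem. COLT, 2021.
- [GMS24] L. Ganassali, L. Massoulié, G. Semerjian. Statistical limits of correlation detection in trees. *Ann. Appl. Probab.*, 2024. Theorem numbering as in arXiv:2209.13723.
- [MEO27] Maximum edge overlap of independent sparse random graphs via common spanning forests. arXiv:2612.40189.
- [MOS13] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.
- [MS24] A. McGregor, R. Sengupta. Graph reconstruction from noisy random subgraphs. arXiv:2405.04261.
- [MWXY23] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. STOC, 2023.
- [MWXY24] C. Mao, Y. Wu, J. Xu, S. H. Yu. Testing network correlation efficiently via counting trees. *Ann. Statist.*, 2024.
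- [Ne88] C. Newman. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks*, 1988.
- [Ot48] R. Otter. The number of trees. *Ann. of Math.*, 1948.
- [Va26] L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.
- [VM25] L. Vassaux, L. Massoulié. The feasibility of multi-graph alignment: a Bayesian approach. Preprint, 2025.
- [WXY23] Y. Wu, J. Xu, S. H. Yu. Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.*, 2023.
- [YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## Appendix A Proofs of lemmas

### A.1 Proof of Lemma 5

(i) By (T1), there are $\alpha^{-j}j^{O(1)}$ connected graphs with $j$ edges and at most one cycle. The generating function of graphs of excess zero is $\prod_C(1-z^{e(C)})^{-1}$, the product running over these connected graphs. It converges for $z<\alpha$.

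Fix $\alpha''\in(\alpha',\alpha)$. There are $O(\alpha''^{-j})$ graphs of excess zero with at most $j$ edges. Every thin graph with $j\ge1$ edges arises from one of them by adding at most $B$ edges among at most $2j$ vertices. This can be done in at most $(2j)^{2B}$ ways. Finally,
$$\sup_j\,(2j)^{2B}(\alpha'/\alpha'')^j=B^{O(B)}=n^{o(1)}.$$

(ii) Let $b=B+1$. If $J$ is not thin, delete edges until the excess is $b$, take the 2-core, and remove the components that are cycles. The result is a subdivision of a multigraph of minimum degree at least $3$, with at most $2b$ vertices and $3b$ edges. There are $b^{O(b)}$ such multigraphs.

A subdivision with $e$ edges has at most $n^{-b}(\lambda s_1)^e$ expected copies in $J$. Summing over the path lengths bounds the probability by $b^{O(b)}(1-\lambda s_1)^{-3b}n^{-b}\le n^{-B}$. ∎

### A.2 Proof of Lemma 11

Suppose that flipping one pair changes the vectors of $u$. Then $u$ is tame in one of the two graphs, and in that graph its $h$-ball contains an end of the pair. That end is joined to $u$ by a path of length at most $h$ through vertices of degree at most $\log n$. So a flip affects at most $(\log n)^{O(h)}=n^{o(1)}$ vertices.

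**(a)** Each term of $Z_b$ is at most $\Lambda^{2d}\beta^D$, and a flip changes $n^{o(1)}$ terms. An edge whose removal matters has an end of degree at most $\log n+1$, so there are $O(n\log n)$ such edges. A non-edge is flipped with probability $p$. Since $M^{D-2}\ge n$, both $Z_b$ and $-Z_b$ satisfy
$$V_+\le n\Lambda^{O(1)}M^{-D}\le\Lambda^{O(1)}M^{-2}.$$
By (T6), a deviation of $M^{-1/4}$ has probability at most $2\exp(-M^{3/2}/\Lambda^{O(1)})$. Take a union bound over an $n^{-2}$-net of triples $b$, which has size $e^{O(M\log n)}$. This suffices because $Z_b$ is $n\Lambda^{O(1)}$-Lipschitz in $b$.

**(b)** Fix $b_3$, and let $Z$ count the vertices with $|\langle b_3,x(u)\rangle|>\beta/2$. By Lemma 9 and (L),
$$\mathbb EZ\le n(\kappa/\Lambda)^q+n^{o(1)}=n^{o(1)}.$$
A flip can decrease $Z$ only if it touches the ball of a counted vertex. There are $n^{o(1)}Z$ such edges and $n^{1+o(1)}Z$ such non-edges, so $V_+\le n^{o(1)}Z$. By (T6), $\mathbb P(Z>M\Lambda)\le\exp(-M\Lambda n^{-o(1)})$. A union bound over an $n^{-2}$-net concludes the proof.

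**(c)** First let $u,u'$ be tame and at distance more than $2h$. By the last part of (L) and Lemma 9, the probability that this holds and $|\langle y(u),\hat y(u')\rangle|>\Lambda M'^{-1/2}$ is at most $2(\kappa/\Lambda)^q\le n^{-10}$. Since $\Lambda M'^{-1/2}\le\nu/\log n$, distant vertices cause no failure w.h.p.

For nearby vertices, (L) lets us work in a Galton–Watson tree rooted at $u$, with untruncated tags. We use the following property of the star families.

*Given the first $i$ generations, $f_{\mathcal B_i}$ is centered and its covariance is a multiple of the identity.*

For $i=0$ this is (1). For the induction step, use (2). The subtrees $t_w$ are conditionally independent and their vectors are centered. So the terms $(w,w')$ and $(w_1,w_1')$ are uncorrelated unless $\{w,w'\}=\{w_1,w_1'\}$. The terms $(w,w')$ and $(w',w)$ are also uncorrelated, because the two halves are disjoint. Each single term has a scalar covariance. This proves the property.

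By (2),
$$y(u)=\lambda^{-1}\sum_{w\ne w'}\xi(w)\otimes\xi'(w'),\tag{8}$$
where $\xi,\xi'$ are the two halves of $f_{\mathcal B_{j-1}}$, scaled so that $\mathbb E|\xi|^2=\mathbb E|\xi'|^2=1$. Each has dimension $\sqrt{M'}$.

Condition on the tree outside $t_w$ and on the first $j-1$ generations of $t_w$. A tag depends on the ball of radius $j+1$. So this conditioning determines $\hat y(u')$ for every $u'\ne u$ outside $t_w$. For such $u'$, the property above gives
$$\mathbb E\big[\langle\xi(w)\otimes\xi'(w'),\hat y(u')\rangle^2\mid\cdot\,\big]\le M'^{-1/2}\,\mathbb E\big[|\xi(w)|^2|\xi'(w')|^2\mid\cdot\,\big].$$
The symmetric bound holds for $u'$ outside $t_{w'}$, and every $u'$ lies outside one of the two subtrees.

Sum over $w\ne w'$ and over all $u'\ne u$ within distance $2h$. The size of this ball has $L^2$ norm $n^{o(1)}$, so the sum has expectation at most $n^{o(1)}M'^{-1/2}$. By (8), Cauchy–Schwarz and Markov's inequality, some nearby $u'$ has $|\langle y(u),\hat y(u')\rangle|>\nu/\log n$ with probability at most $n^{o(1)}M'^{-1/2}\nu^{-2}+o(1)$. This tends to zero.

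**(d)** For $u\ne u'$ and even $i\le2D$, Lemma 9 and (L) give
$$\mathbb E\langle x(u),x(u')\rangle^i\le\kappa^{2i}M^{-i/2}+\Lambda^{2i}n^{-1+o(1)}.$$
The same holds for $y$ with $M'$ in place of $M$. The diagonal terms sum to at most $n\Lambda^{2i}$. Now use $M^{D-1}\ge n$, $M'\le M\le n$ and Markov's inequality.

**(e)** Work on the tree and use (8). For distinct children $w,w_1$, we have $\mathbb E\langle\xi(w),\xi(w_1)\rangle^2=M'^{-1/2}\to0$, and likewise for $\xi'$. So in probability
$$|y(u)|^2=\lambda^{-2}\sum_{w\ne w'}|\xi(w)|^2|\xi'(w')|^2+o(1).$$
By Lemma 9 and the Paley–Zygmund inequality, $\mathbb P(|\xi|\ge1/2)\ge1/(2\kappa^4)$, and likewise for $\xi'$.

Color the children red or blue at random. Except with probability $2e^{-\lambda/(4\kappa^4)}$, some red child has $|\xi|\ge1/2$ and some blue child has $|\xi'|\ge1/2$. Then $|y(u)|\ge1/(4\lambda)-o(1)$. The proof for $x(u)$ is identical. ∎

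### A.3 Proof of Lemma 14

We may assume $e(S)\le\lambda n$. Only the restriction of $\sigma$ to $U=V(S)$ matters. For $u\in U$, let $t(u)$ be the length of its $\sigma$-cycle if that cycle lies in $U$ and has length at most $\log n$. Otherwise let $t(u)=\infty$. Put $z(u)=1-1/t(u)$, so that $z(u)\ge1/2$ whenever $u$ is moved.

There are $n^{o(n)}$ choices of $U$ and $t$. Given these, there are at most $n^{\sum_uz(u)}$ choices of $\sigma|_U$. Indeed, $i$ points can be arranged in cycles of length $t$ in at most $i!/(i/t)!\le n^{i(1-1/t)}$ ways.

Under the action of $\sigma$, the edges of $S\cup\sigma(S)$ split into two kinds of pieces:

- chains $e,\sigma e,\dots,\sigma^ie$, in which only the last edge lies outside $S$;
- closed orbits contained in $S$.

Call a closed orbit *special* if a power of $\sigma$ exchanges the two ends of its edges. Only $n/2$ pairs can lie in special orbits, so these orbits can be chosen in at most $2^n$ ways.

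Suppose there are $N_1$ chains and $N_2$ other closed orbits. Each is specified by one pair and a length. So they can be chosen in at most
$$\binom{n^2}{N_1+N_2}e^{O(n)}\le n^{N_1+N_2}e^{O(n)}$$
ways. All the edges are present with probability $p^{e(S)+N_1}$. The expected number of configurations with given $U,t,e(S),N_1,N_2$ is therefore at most
$$n^{\sum_uz(u)-(e(S)-N_2)+o(n)}.$$

A non-special closed orbit through $uv$ is at least as long as the cycles of $u$ and of $v$. Hence
$$e(S)-N_2\ge\sum_{uv\in S}\max(z(u),z(v))-\frac{\lambda n}{\log n}\ge\frac12\sum_u\deg_S(u)\,z(u)-o(n).$$
So the exponent is at most $-\frac12\sum_u(\deg_S(u)-2)z(u)+o(n)$. If $\sigma$ moves more than $\delta n$ vertices of $S$-degree at least $3$, this is at most $-\delta n/4+o(n)$. A union bound concludes the proof. ∎
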